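# The Sharp Threshold for Directional False Discovery Rate Control in Distributed Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Samples from a sparse Gaussian graphical model are spread over many machines, each with its own sample size and its own budget of bits. We determine, with the exact constant, the smallest partial correlation at which the edges and their signs can be found with vanishing directional false discovery rate and power tending to one. The threshold is an explicit function of the sample sizes, the budgets and the number of edges. A debiased procedure with a bounded number of rounds succeeds above it, and no protocol succeeds below it, however interactive. For machines with far fewer observations than variables, less than one bit per data entry can suffice to match the threshold of the pooled data. With one round of communication, no fixed number of bits per entry does so.

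**Keywords:** Directional false discovery rate, Gaussian graphical models, unbalanced distributed inference, communication constraints, sharp threshold.

## 1. Introduction

In a Gaussian graphical model (GGM), the non-zero entries of the precision matrix identify the conditionally dependent pairs of variables, and their signs give the direction of the dependence. Liu (2013) showed how to select these pairs while controlling the false discovery rate (FDR). The directional FDR also counts a wrong sign as an error. Javanmard and Javadi (2019) controlled it in regression using debiased estimators.

Nezakati and Pircalabelu (2023) studied the directional FDR in GGMs when $n$ observations of $p$ variables are divided unevenly among $K$ machines. They average local debiased estimators, as Arroyo and Hou (2016) and Xu et al. (2016) did for estimation, and allow $K=O(n^{1/4}/(d\log p))$ for graphs of degree $d$. For $s$ edges, their power guarantee starts at partial correlations of about $\sqrt{2\log(p^2/s)/n}$, as with pooled data. However, each machine sends a $p\times p$ real matrix, which could equally carry its sufficient statistic. To learn what distribution really costs, one must count bits.

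Lower bounds in bits are known for related problems. Braverman et al. (2016) treated sparse means and regression under interactive protocols. Acharya et al. (2022) showed that interaction can save a logarithmic factor for sparse means. Su et al. (2015) bounded the cost of one-round FDR control in regression up to logarithmic factors. Closest to our lower bound, Dagan and Shamir (2018) determined the cost of finding one correlated Gaussian pair, up to logarithmic factors, when each machine has at least order $p^6$ observations. Splitting variables instead of observations is a different problem; see Hadar et al. (2019), Rahmani et al. (2025) and Tan and Han (2026).

In this paper we find the exact threshold. If machine $k$ has $n_k$ observations and $B_k$ bits, it is given by

$$
\theta_*^2(s)=\sup_{s\le L\le p^2}\frac{2\log(p^2/L)}{\nu(L)},\qquad
\nu(L)=\sum_{k:B_k\ge L}n_k+\sum_{k:B_k<L}n_k\,g\Big(\frac{B_k}{n_kp}\Big), \tag{1}
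$$

where $g$ is the least concave majorant of $R\mapsto(1-4^{-R})^2$ on $[0,\infty)$.

Here $\nu(L)$ is the effective sample size while $L$ candidate pairs remain. A machine that can report on every candidate contributes all its data. Any other machine can do no better than compress its raw observations, even when it knows the candidates. Shortening the list to $L$ pairs requires $\theta^2\nu(L)\ge2\log(p^2/L)$ for edges of strength $\theta$, and the hardest list size sets the threshold.

Section 2 describes the model. Section 3 constructs the test statistics, and Section 4 gives the procedure and the matching lower bound. Section 5 evaluates the threshold in examples and Section 6 concludes. Assumptions and proofs are in the appendices.

## 2. Preliminaries and notation

Machine $k$ holds an $n_k\times p$ matrix $\mathbf X_k$ with columns $X_{ka}\in\mathbb R^{n_k}$. All rows are independent $\mathcal N(0,\Sigma)$ vectors. Put $n=\sum_kn_k$, $m=\max_kn_k$, $\Theta=\Sigma^{-1}$ and $\Theta^0_{ab}=\Theta_{ab}/\sqrt{\Theta_{aa}\Theta_{bb}}$. An edge is a pair $a<b$ with $\Theta_{ab}\ne0$.

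Let $\mathcal G$ be the class of precision matrices with eigenvalues in $[1/\Lambda,\Lambda]$ and maximal degree at most $d$. Let $\mathcal G(s,\theta)\subset\mathcal G$ consist of those with exactly $s$ edges, each satisfying $|\Theta^0_{ab}|\ge\theta$.

A procedure returns a set $\hat S$ of pairs, each with a sign. If $F$ of these signs differ from $\operatorname{sign}(\Theta_{ab})$, where $\operatorname{sign}(0)=0$, then

$$
\mathrm{FDR}_{\rm dir}=\mathbb E\frac{F}{|\hat S|\vee1},\qquad \mathrm{Power}_{\rm dir}=\mathbb E\frac{|\hat S|-F}{s\vee 1}.
$$

The machines communicate on a public board, using public and private coins. At each of finitely many steps, the board and the public coins determine whether the protocol stops and, if not, which machine writes the next bit. They also determine the output. A protocol is *admissible* if, for every $\Theta\in\mathcal G$, machine $k$ writes at most $B_k$ bits in expectation. The *rate* of machine $k$ is $R_k=B_k/(n_kp)$ bits per data entry.

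Let $r_0\approx0.7153$ be the root in $(0,1)$ of $r+2(1-r)\log(1-r)=0$, and define $R_0\approx0.9063$ by $1-4^{-R_0}=r_0$. Then

$$
g(R)=\begin{cases}r_0^2R/R_0\approx0.5646\,R,&R\le R_0,\\(1-4^{-R})^2,&R\ge R_0.\end{cases}
$$

We let $p\to\infty$ under assumptions (A1)–(A3) of Appendix A. They require that each machine hold a small share of the data, that a fixed share be on machines with adequate budgets, and that the graph be sparse. One observation per machine is allowed. They imply

$$
cn\le\nu(L)\le n\quad(L\le p^2\log^2p),\qquad \log p\le n\theta_*^2(s)\le C\log p\quad(1\le s\le pd/2). \tag{2}
$$

The positive constants $c,C$ depend only on those in the assumptions. For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

Fix a large constant $A$, and call an event *typical* if its probability is $1-O(p^{-A})$. Whenever we restrict an expectation to a typical event, the integrand has second moment at most a power of $p$ that does not depend on $A$. By Cauchy–Schwarz, the omitted part is negligible.

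## 3. Debiased statistics from compressed data

Fix a small $\gamma>0$ with $2/\gamma$ an integer, and put $L_j=p^{2-j\gamma}$ for $0\le j\le2/\gamma$. Real numbers are sent in $O(\log p)$ bits, after truncation at $\pm p^A$ and rounding to precision $p^{-A}$.

**Pilot estimate.** Among the machines described in (A2), set aside a group holding between $n/\log p$ and $2n/\log p$ rows. Each uses public coins to draw a uniform set of $\lfloor c_1p/\log p\rfloor$ variables. It sends its data on these variables or their cross products, whichever is shorter. This fits its budget if $c_1$ is small.

Let $\hat\Sigma_{ab}$ be the average of the products available for $(a,b)$. Put $\epsilon_0=C\log^2p/\sqrt n$ and $M=\Lambda\sqrt{d+1}$. Following Cai et al. (2011), define the columns of $\hat\Theta$ by

$$
\hat\Theta_a\in\arg\min\{\|z\|_1:\|\hat\Sigma z-\mathbf e_a\|_\infty\le M\epsilon_0\}.
$$

If this is undefined, or some $\hat\Theta_{aa}\le0$, take $\hat\Theta=I$.

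**Compression.** Every other machine transforms each of its rows $x$ into the vector $U$ with $U_a=\hat\Theta_a^\top x/\hat\Theta_{aa}^{1/2}$. Put

$$
R_k'=(1-\gamma)R_k,\qquad R_k''=R_k'\vee R_0,\qquad r_k=1-4^{\gamma-R_k''}.
$$

Public coins select each row independently with probability $R_k'/R_k''$, and give it a codebook of $2^{\lfloor pR_k''\rfloor}$ independent $\mathcal N(0,I_p)$ vectors. Let $\varrho$ be the density of $\mathcal N(\sqrt{r_k}U,(1-r_k)I_p)$ with respect to $\mathcal N(0,I_p)$, and let $\varrho_0=2^{p(R_k''-\gamma/2)}$. The machine accepts a codeword $y$ with probability $\min\{1,\varrho(y)/\varrho_0\}$. It sends the first accepted index, or index one if there is none. The expected cost is at most $(1-\gamma)B_k$.

This simulates a Gaussian channel by rejection sampling, in the spirit of Harsha et al. (2010). The use of such channels for estimating correlations goes back to Zhang and Berger (1988).

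**Statistics.** Call machine $k$ *exact at level $j$* if $B_k\ge L_j\log^2p$. For a row $i$ outside the pilot, let $(\omega_i,Y_i)$ be

- $(1,U_i)$ if its machine is exact at level $j$;
- $(r_k,\text{its codeword})$ if its machine $k$ is not exact and the row was selected;
- $(0,0)$ otherwise.

With $\hat\nu_j=\sum_i\omega_i^2$, define

$$
\hat T_{ab,j}=\sqrt{\hat\nu_j}\Bigg(\frac{\hat\Theta_{ab}+\hat\Theta_{ba}}{(\hat\Theta_{aa}\hat\Theta_{bb})^{1/2}}-\frac1{\hat\nu_j}\sum_i\omega_iY_{ia}Y_{ib}\Bigg), \tag{3}
$$

or zero if $\hat\nu_j=0$. This is the debiasing correction of Janková and van de Geer (2015), applied once to the combined messages.

**Lemma 1** Under (A1)–(A3), the following hold uniformly over $\Theta\in\mathcal G$, pairs $a<b$ and levels $j$.

(i) If $\varsigma\in\{-1,1\}$ and $\varsigma\Theta_{ab}\le0$, then $\mathbb P(\varsigma\hat T_{ab,j}\ge t)\le p^{o(1)}\exp(-t^2/2)$ for $0\le t\le\sqrt{6\log p}$.

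(ii) If $|\Theta^0_{ab}|\ge\theta\ge\sqrt{\log p/n}$, then with probability $1-o(1)$,

$$
\operatorname{sign}(\Theta_{ab})\hat T_{ab,j}\ge\theta\{\nu(L_j\log^2p)-C\gamma n\}^{1/2}.
$$

See Appendix B.1 for the proof.

## 4. Controlling the directional false discovery rate

### 4.1 Directional FDR control via shrinking lists

We eliminate candidates successively, as Acharya et al. (2022) do for sparse means. Let $\mathcal L_0$ contain all pairs, and put $t(x)=\sqrt{2\log(p^{2+\gamma}/x)}$. Round $j=0,\dots,2/\gamma$ has three steps.

1. Each machine outside the pilot that has just become exact sends $\sum_iU_{ia}U_{ib}$ for all $(a,b)\in\mathcal L_j$. This costs $O(L_j\log p)\le\gamma B_k$ bits.
2. Let $\hat x_j$ be the largest $x\ge1$ such that at least $x$ pairs in $\mathcal L_j$ have $|\hat T_{ab,j}|\ge t(x)$. These pairs, with the signs of their statistics, form $\hat S_j$. If there is no such $x$, then $\hat S_j$ is empty.
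3. If $j<2/\gamma$, keep in $\mathcal L_{j+1}$ the $\lfloor L_{j+1}\rfloor$ pairs of $\mathcal L_j$ with the largest $|\hat T_{ab,j}|$.

The output is the largest of the sets $\hat S_j$. Since the lists are nested, every statistic used can be computed from the board. The protocol is admissible for large $p$, and each machine writes at most two messages.

**Theorem 2** *Suppose (A1)–(A3) hold and fix $\epsilon\in(0,1)$. For sufficiently small $\gamma$, the procedure satisfies*

$$
\sup_{\Theta\in\mathcal G}\mathrm{FDR}_{\rm dir}\to0,\qquad
\inf_{1\le s\le pd/2}\ \inf_{\Theta\in\mathcal G(s,(1+\epsilon)\theta_*(s))}\mathrm{Power}_{\rm dir}\to1 .
$$

See Appendix B.2 for the proof.

The procedure does not need to know $s$ or the edge strengths, and its error control holds however weak the edges are.

### 4.2 A matching lower bound for all protocols

An interactive protocol can use earlier messages to decide which pairs deserve its remaining bits. The next lemma limits the gain. Call a $p\times p$ matrix *$u$-spread* if it is symmetric, has row sums one, and has entries in $[0,1/u]$. Such a matrix describes attention divided among at least $u$ candidates per node.

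**Lemma 3** Suppose (A1)–(A3) hold. Let $\Theta=I-\theta\mathbf A$, where $n\theta^2\asymp\log p$ and $\mathbf A$ is the adjacency matrix of a graph of degree at most $d$. Let $\mathcal F$ be generated by the final board and the public coins of an admissible protocol. Fix $\gamma>0$ and an integer $u$ with $p^\gamma\le u\le p$. For an $\mathcal F$-measurable $u$-spread matrix $P$ and a non-random set $\mathcal K$ of machines, put

$$
\mathcal I(\mathcal K)=\frac1p\,\mathbb E\sum_{k\in\mathcal K}\sum_{a\ne b}P_{ab}\,\mathbb E[\langle X_{ka},X_{kb}\rangle\mid\mathcal F]^2 .
$$

Then, uniformly in the graph, the protocol, $P$ and $\mathcal K$:

(i) $\mathcal I(\mathcal K)\le\sum_{\mathcal K}n_k+o(n)$;

(ii) $\mathcal I(\mathcal K)\le C\sum_{\mathcal K}(B_k/p)(n_k/u+\log p)+o(n)$;

(iii) $\mathcal I(\mathcal K)\le\sum_{\mathcal K}n_kg(R_k)+o(n)$, provided $n_k\le up^{-\gamma/2}$ for all $k\in\mathcal K$.

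See Appendix B.3 for the proof.

Part (iii) supplies the exact constant. To apply it, we stop the likelihood ratio of each pair when it reaches order $p/u$. We then show that the stopped ratios, after normalization, are close to a $u$-spread matrix for every protocol.

**Theorem 4** *Suppose (A1)–(A3) hold and $1\le s=o(pd)$. For every fixed $\kappa\in(0,1)$,*

$$
\liminf_{p\to\infty}\ \inf_{\text{admissible protocols}}\ \sup_{\Theta\in\mathcal G(s,\kappa\theta_*(s))}\big(\mathrm{FDR}_{\rm dir}+1-\mathrm{Power}_{\rm dir}\big)\ge1-\kappa^2 .
$$

See Appendix B.4 for the proof.

Thus $\theta_*(s)$ is the sharp threshold for the sum of the two error rates to vanish. Abraham et al. (2024) study the corresponding criterion for sequence models without communication constraints.

In a *one-round* protocol, each message depends only on the sender's data and coins and on the public coins. Averaging local estimators is of this kind.

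**Proposition 5** *Suppose also that $m\le p^{1-c}$. For one-round protocols, Theorem 4 holds with $\theta_*^2(s)$ replaced by $2\log(p^2/s)/\sum_kn_kg(R_k)$.*

See Appendix B.5 for the proof.

## 5. Examples

Let $s=p^{\sigma+o(1)}=o(pd)$. With unlimited budgets, $n\theta_*^2/(2\log p)\to2-\sigma$.

### 5.1 Balanced machines

Let $n_k=m=p^{\mu+o(1)}$ with $\mu<1$, and let $B_k=Rmp\ge s\vee p$ for a fixed $R$. Then (1) gives

$$
\frac{n\theta_*^2}{2\log p}\to\max\Big\{2-\sigma,\ \frac{1-\mu}{g(R)}\Big\}.
$$

The pooled threshold is therefore attained exactly when $g(R)\ge(1-\mu)/(2-\sigma)$. If $\sigma\le2\mu$, a rate of $0.886$ bits per entry suffices. By Proposition 5, one round increases the squared threshold by at least the factor $1/g(R)>1$.

Table 1: Squared threshold relative to pooled data, for $\mu=1/2$ and $\sigma=1$.

| Bits per entry $R$ | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|
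| Interactive (exact) | 3.54 | 1.77 | 1 | 1 |
| One round (lower bound) | 7.08 | 3.54 | 1.78 | 1.14 |

### 5.2 Unbalanced machines

Let a fixed share $f$ of the data lie on machines with $B_k\ge p^2\log^2p$. Let the others have $B_k=p^\beta\ge s$, with $1\le\beta<2$ and rates tending uniformly to zero. Then

$$
\frac{n\theta_*^2}{2\log p}\to\max\Big\{2-\sigma,\ \frac{2-\beta}{f}\Big\}.
$$

Once $f\ge(2-\beta)/(2-\sigma)$, the second group is used with full efficiency despite its vanishing rate.

## 6. Conclusion

Formula (1) gives the exact cost of distribution for signed edge discovery, with unequal sample sizes, unequal budgets and unrestricted interaction. Two kinds of message suffice after the pilot: compressed observations, and cross products on a short list.

The results are asymptotic and have three limitations. Assumption (A1) excludes designs in which a few machines hold most of the data. The lower bound requires $s=o(pd)$, so the average degree must be small relative to the degree bound of the class. Finally, only written bits are charged: reading the board is free, and the codebook search takes exponential time.

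## Appendix A. Preliminary assumptions

The constants $C_0,c_0>0$ and $\Lambda\ge2$ are fixed.

**(A1)** $n\le p^{C_0}$ and $m\log^9p=o(n)$.

**(A2)** The machines with $B_k\ge\min\{c_0n_kp,\ p^2\log^2p\}$ hold at least $c_0n$ observations. In addition, $B_k\ge p$ for every $k$.

**(A3)** $1\le d\le\min\{\sqrt p,\ n^{1/4}/\log^2p\}$.

When $L\le p^2\log^2p$, each machine in the first sentence of (A2) contributes at least $n_kg(c_0)$ to $\nu(L)$. Together with $s\le p^{3/2}$, this gives (2). Note that $\nu$ is non-increasing.

## Appendix B. Proofs of the main theorems and lemmas

### B.1 Proof of Lemma 1

On a typical event, rounding changes $\hat\Sigma$ by $o(n^{-1/2})$ entrywise and the cross-product term in (3) by $o(1)$. We omit these errors.

*Pilot.* Each pilot machine covers a given entry with probability at least $c/\log^2p$. By Chernoff's inequality and (A1), typically every entry is covered by at least $cn/\log^3p$ rows. Bernstein's inequality then gives $\max_{a,b}|\hat\Sigma_{ab}-\Sigma_{ab}|\le\epsilon_0$ on a typical event.

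On this event the true column $\Theta_a$ is feasible, since $\|\Theta_a\|_1\le M$. Hence $\Delta_a=\hat\Theta_a-\Theta_a$ satisfies

$$
\|\Sigma\Delta_a\|_\infty\le2M\epsilon_0,\qquad\|\Delta_a\|_1\le2\sqrt{d+1}\,|\Delta_a|.
$$

Since $|\Delta_a|^2/\Lambda\le\|\Delta_a\|_1\|\Sigma\Delta_a\|_\infty$, we get $|\Delta_a|\le Cd\epsilon_0\le Cn^{-1/4}$. Condition on such a pilot. Then

$$
\operatorname{Cov}(U_a,U_b)=\Theta^0_{ab}+O(n^{-1/4}),\qquad
\hat\Theta_{ab}+\hat\Theta_{ba}-\hat\Theta_a^\top\Sigma\hat\Theta_b=\Theta_{ab}-\Delta_a^\top\Sigma\Delta_b. \tag{4}
$$

*Codewords.* Let $Y=\sqrt{r_k}U+\sqrt{1-r_k}\,\xi$, with $\xi\sim\mathcal N(0,I_p)$ independent of $U$. Then

$$
\log\varrho(Y)=p(R_k''-\gamma)\log2+\tfrac12(|Y|^2-|\xi|^2).
$$

By (4), the covariance of $Y$ has trace $(1+o(1))p$ and operator norm $o(p/\log p)$. Gaussian concentration shows that typically $|Y|^2-|\xi|^2\le o(p)$, and hence $\varrho(Y)\le\varrho_0$.

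Put $\beta(U)=\mathbb P(\varrho(Y)>\varrho_0\mid U)$. An accepted codeword has density proportional to $\min(\varrho,\varrho_0)$, so its law is within total variation $\beta(U)$ of that of $Y$ given $U$. No codeword is accepted with probability at most $\exp\{-(1-\beta(U))2^{\gamma p/2-1}\}$. Therefore, outside an event of probability $O(np^{-A})$, we may take all transmitted codewords to be these Gaussian vectors.

*Effective sample size.* By the definition and concavity of $g$, a row on a non-exact machine has

$$
\mathbb E\omega_i^2=(R_k'/R_k'')r_k^2\ge g(R_k')-C\gamma\ge g(R_k)-(C+1)\gamma.
$$

The pilot uses $o(n)$ rows. Hoeffding's inequality thus gives, typically,

$$
\hat\nu_j\ge\nu(L_j\log^2p)-C\gamma n\ge cn.
$$

*Tails.* Condition also on the selected rows. By (4), the statistic (3) has mean $(1+o(1))\hat\nu_j^{1/2}\Theta^0_{ab}+O(1)$ and variance $v_{ab}\le1+(\Theta^0_{ab})^2+o(1)$. By Bernstein's inequality for Gaussian quadratic forms, a deviation of size $t$ in a given direction has probability at most $\exp\{-t^2/(2v_{ab}+Ct/\sqrt n)\}$.

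This gives (i) when $|\Theta^0_{ab}|\le n^{-1/4}$. Otherwise the mean of $\varsigma\hat T_{ab,j}$ is below $-cn^{1/4}$, and (i) follows because $n^{1/4}/\sqrt{\log p}\to\infty$. The exceptional probabilities are absorbed, since $\exp(-t^2/2)\ge p^{-3}$. Part (ii) follows from Chebyshev's inequality after increasing $C$, since $\theta\sqrt n\to\infty$. ∎

### B.2 Proof of Theorem 2

*Error control.* For each integer $1\le x\le p^2$,

$$
x^{-1}\mathbb I\{\varsigma\hat T_{ab,j}\ge t(x)\}\le\sum_{0\le i\le2\log_2p}2^{-i}\,\mathbb I\{\varsigma\hat T_{ab,j}\ge t(2^{i+1})\}.
$$

If $\varsigma\Theta_{ab}\le0$, the right side has mean at most $p^{-2-\gamma+o(1)}$ by Lemma 1(i). Take $x=\hat x_j$ and sum over pairs, wrong signs and rounds. This gives $\mathrm{FDR}_{\rm dir}\le p^{-\gamma+o(1)}$. The argument is a dyadic form of that of Benjamini and Yekutieli (2001).

*Power.* Let $\theta=(1+\epsilon)\theta_*(s)$, and let $j_*$ be the largest $j$ with $L_j\ge2s$. For $j\le j_*$,

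$$
\theta_*^2\,\nu(L_j\log^2p)\ge2(j-1)\gamma\log p.
$$

This is trivial for $j=0$, and otherwise follows from (1) with $L=L_{j-1}$. By (2), for small $\gamma$,

$$
\theta^2\{\nu(L_j\log^2p)-C\gamma n\}\ge\{2(j-1)\gamma+c\epsilon-C'\gamma\}\log p\ge2(j+3)\gamma\log p=:t_j^2 .
$$

By Lemma 1(ii) and Markov's inequality, $x=(1-o_p(1))s$ edges have $|\hat T_{ab,j}|\ge t_j$ for all $j\le j_*$. By Lemma 1(i), only $o_p(L_{j+1})$ non-edges reach $t_j$ in round $j$. For $j<j_*$ we have $s\le L_{j+1}/2$. Hence, with probability tending to one, all $x$ edges remain in $\mathcal L_{j_*}$.

When $x\ge s/2$, we have $x>L_{j_*+1}/4$, and so $t(x)\le t_{j_*}$ for large $p$. Thus $|\hat S|\ge\hat x_{j_*}\ge(1-o_p(1))s$. The proportion of wrong signs tends to zero in probability, so the power tends to one. ∎

### B.3 Proof of Lemma 3

Write $D_{ab,k}=\langle X_{ka},X_{kb}\rangle$. Since $d\theta\to0$ and $(\mathbf A^j)_{ab}\le d^{j-1}$, the Neumann series gives

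$$
\|\Sigma-I\|=o(1),\qquad\max_{a,b}|(\Sigma-I)_{ab}|\le2\theta. \tag{5}
$$

We measure mutual information $\mathsf I$ in nats. Given the public coins and the other machines' data and coins, the board is determined by the string written by machine $k$. This string ranges over a prefix-free set, so

$$
\mathsf I(\mathbf X_k;\mathcal F)\le B_k\log2. \tag{6}
$$

*Part (i).* This follows from Jensen's inequality and Lemma 6(a) in Appendix C.

*Part (ii).* Let $X^\circ_{ka}$ be the conditional mean of $X_{ka}$ given the columns $X_{kb}$, $b<a$. The entries of $X_{ka}-X^\circ_{ka}$ have variance in $[1,2]$, because $\Theta_{aa}=1$. By (5), those of $X^\circ_{ka}$ have variance at most $2\theta$. Bernstein's inequality gives, typically and for all $b<a$,

$$
\sum_k\langle X^\circ_{ka},X_{kb}\rangle^2\le C\sum_k(n_k^2\theta^2+n_k\theta\log^2p)=o(n).
$$

For the remaining part of $D_{ab,k}$, put

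$$
x_{ka}=\mathbb E[X_{ka}-X^\circ_{ka}\mid\mathcal F,\ X_{kb},\,b<a].
$$

A law with mean $x$ has divergence at least $|x|^2/(2\sigma^2)$ from $\mathcal N(0,\sigma^2I)$. The chain rule and (6) therefore give $\sum_a\mathbb E|x_{ka}|^2\le4B_k$. By Jensen's inequality, the remaining part contributes at most

$$
\frac Cp\sum_{k\in\mathcal K}\sum_a\mathbb E\sum_{b<a}P_{ab}\langle x_{ka},X_{kb}\rangle^2
\le\frac Cp\sum_{k\in\mathcal K}\sum_a\mathbb E\Big[|x_{ka}|^2\,\Big\|\sum_bP_{ab}X_{kb}X_{kb}^\top\Big\|\Big].
$$

Lemma 6(b) now gives (ii).

*Part (iii).* Fix $k\in\mathcal K$, drop the index $k$ from the data, and write $N=n_k$ and $\eta=1/\log p$.

**Step 1: removing posterior correlations.** We reveal a very noisy copy of the data, an idea of Eldan (2020) in the form given by El Alaoui and Montanari (2022). Let $\mathcal H_t$ be generated by $\mathcal F$ and $\sqrt t\,\mathbf X+\mathbf G$, where $\mathbf G$ is an independent standard Gaussian matrix. View $\mathbf X$ as a vector. The Gaussian channel identity (Payaró and Palomar, 2009), applied conditionally on $\mathcal F$, states that

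$$
\frac{d}{dt}\mathbb E\operatorname{tr}\operatorname{Cov}(\mathbf X\mid\mathcal H_t)=-\mathbb E\|\operatorname{Cov}(\mathbf X\mid\mathcal H_t)\|_F^2 .
$$

Hence, for some $t\le\eta$, the field $\mathcal H=\mathcal H_t$ satisfies $\mathbb E\|\operatorname{Cov}(\mathbf X\mid\mathcal H)\|_F^2\le2Np/\eta$.

Put $\hat X_a=\mathbb E[X_a\mid\mathcal H]$, $\Gamma_{ab}=\operatorname{Cov}(X_a,X_b\mid\mathcal H)$ and $\Gamma_a=\Gamma_{aa}$. Then

$$
\mathbb E[D_{ab}\mid\mathcal H]=\langle\hat X_a,\hat X_b\rangle+\operatorname{tr}\Gamma_{ab},\qquad
\mathbb E\sum_{a,b}P_{ab}(\operatorname{tr}\Gamma_{ab})^2\le\frac Nu\cdot\frac{2Np}\eta=o(Np).
$$

Replacing $\mathcal F$ by $\mathcal H$ in the conditional expectation can only increase $\mathcal I$. By Minkowski's inequality, it suffices to bound

$$
Q=\sum_{a,b}P_{ab}\langle\hat X_a,\hat X_b\rangle^2.
$$

Hadamard's inequality gives $\det\Sigma\ge1$. Subadditivity of entropy, the Gaussian maximum entropy bound and (6) then give

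$$
-\tfrac12\mathbb E\sum_a\log\det\Gamma_a\le\mathsf I(\mathbf X;\mathcal H)\le B_k\log2+\eta Np. \tag{7}
$$

**Step 2: passing from means to covariances.** Define

$$
J_a=\sum_bP_{ab}\hat X_b\hat X_b^\top,\qquad\bar\Gamma_a=\sum_bP_{ab}\Gamma_b,\qquad\Xi_a=\sum_bP_{ab}X_bX_b^\top-I .
$$

Since $P$ is $\mathcal H$-measurable,

$$
\hat\Xi_a:=\mathbb E[\Xi_a\mid\mathcal H]=J_a+\bar\Gamma_a-I. \tag{8}
$$

Insert (8) into $Q=\sum_a\hat X_a^\top J_a\hat X_a$. As $P$ is symmetric with row sums one,

$$
Q=\sum_a\operatorname{tr}\{J_a(I-\Gamma_a)\}+\sum_a\hat X_a^\top\hat\Xi_a\hat X_a. \tag{9}
$$

**Step 3: comparison with entropy.** Let $r=r_0\vee(1-4^{-R_k})$ and $\bar r=1-r$. Take $\alpha$ and $\phi$ from Lemma 7. Direct substitution shows that

$$
\alpha+4r\bar rR_k\log2=g(R_k). \tag{10}
$$

Apply the inequality $\operatorname{tr}H\ge N+\log\det H$ to $H=\Gamma_a^{1/2}(I+J_a/\bar r)\Gamma_a^{1/2}$. Rearranging gives

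$$
\operatorname{tr}\{J_a(I-\Gamma_a)\}\le\operatorname{tr}\phi(J_a)+\bar r\operatorname{tr}(J_a+\Gamma_a-I)-\bar r\log\det\Gamma_a. \tag{11}
$$

The middle terms sum over $a$ to $\bar r\sum_a\operatorname{tr}\hat\Xi_a$.

By (8) and Weyl's inequality, the eigenvalues $y\ge0$ of $J_a$ can be paired with the eigenvalues $\lambda>0$ of $\bar\Gamma_a$ so that $|y-(1-\lambda)|\le\|\hat\Xi_a\|$. In particular,

$$
|y-(1-\lambda)_+|\le\|\hat\Xi_a\|,\qquad\log(\lambda\vee1)\le\|\hat\Xi_a\|.
$$

Apply Lemma 7 at $(1-\lambda)_+$ and use that $\phi$ is 1-Lipschitz on $[0,\infty)$. This gives

$$
\operatorname{tr}\phi(J_a)\le N\alpha-(2r-1)\bar r\log\det\bar\Gamma_a+2N\|\hat\Xi_a\|.
$$

Concavity of $\log\det$ gives $\sum_a\log\det\bar\Gamma_a\ge\sum_a\log\det\Gamma_a$. Combining these bounds with (9) and (11),

$$
Q\le Np\alpha-2r\bar r\sum_a\log\det\Gamma_a+\sum_a(|\hat X_a|^2+3N)\|\hat\Xi_a\|.
$$

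Take expectations and use (7), (10) and Cauchy–Schwarz:

$$
\mathbb EQ/p\le N\{g(R_k)+\eta\}+\frac Cp\sum_aN(\mathbb E\|\Xi_a\|^2)^{1/2}.
$$

Finally, restore the index $k$ and sum over $\mathcal K$. Row $a$ of $P$ is the same for all machines, so Lemma 6(b) gives

$$
\sum_{k\in\mathcal K}n_k(\mathbb E\|\Xi_{ka}\|^2)^{1/2}\le\Big(n\,\mathbb E\sum_{k\in\mathcal K}n_k\|\Xi_{ka}\|^2\Big)^{1/2}=o(n).
$$

This proves (iii). ∎

### B.4 Proof of Theorem 4

Let $\theta=\kappa\theta_*(s)$.

**Step 1: reduction to one added edge.** Draw a graph uniformly from those with $s$ edges and degree at most $d$. Use the precision matrix with unit diagonal and entries $-\theta$ on its edges. For large $p$ this matrix lies in $\mathcal G(s,\theta)$.

Mark a uniformly chosen edge and condition on the other $s-1$. Let $\mathbb P_0$ be the law given by these edges alone. Lemmas 3 and 6 apply under $\mathbb P_0$. For any pair $e=\{a,b\}$, let $\mathbb P_e$ be obtained by subtracting $\theta$ from entries $(a,b)$ and $(b,a)$ of its precision matrix.

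The marked edge is uniform among the absent pairs whose endpoints have degree below $d$. At most $2s/d=o(p)$ nodes have degree $d$. Up to an $o(1)$ error in probabilities, we may therefore take $e$ uniform over all pairs. Denote this average by $\operatorname{av}_e$.

Put $\mathcal E_e=\{e\in\hat S,\ |\hat S|\le s\log p\}$. When $|\hat S|>s\log p$, the false discovery proportion exceeds $1-1/\log p$. The average of $\mathrm{FDR}_{\rm dir}+1-\mathrm{Power}_{\rm dir}$ is thus at least $1-\operatorname{av}_e\mathbb P_e(\mathcal E_e)-o(1)$. It suffices to prove, uniformly in the conditioning,

$$
\operatorname{av}_e\mathbb P_e(\mathcal E_e)\le\kappa^2+o(1). \tag{12}
$$

By counting, $\operatorname{av}_e\mathbb P_0(\mathcal E_e)\le Cs\log p/p^2$.

Let $\Omega>1$, and let $W$ be the density of $\mathbb P_e$ with respect to $\mathbb P_0$ on a $\sigma$-field containing $\mathcal E_e\cap\{W<\Omega\}$. Markov's inequality and $x\log x\ge-1$ give

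$$
\mathbb P_e(\mathcal E_e)\le\frac{\mathbb E_0[W\log W]+1}{\log\Omega}+\Omega\,\mathbb P_0(\mathcal E_e). \tag{13}
$$

**Step 2: bounded likelihood ratios.** By (5), the likelihood ratio of machine $k$ is

$$
f_{ek}=\exp(\theta D_{e,k})\{(1-\theta\Sigma_{ab})^2-\theta^2\Sigma_{aa}\Sigma_{bb}\}^{n_k/2}=\exp\{\theta D_{e,k}+O(n_k\theta^2)\}.
$$

The same formula with $2\theta$ shows that $\mathbb E_0f_{ek}^2\le2$. Put $\delta_k=C\theta\sqrt{n_k}\log p$. By Lemma 6(a), typically $|f_{ek}-1|\le\delta_k$ and $f_{ek}-1=\theta D_{e,k}+O(\delta_k^2)$.

Clip $f_{ek}-1$ to $[-\delta_k,\delta_k]$ and subtract its $\mathbb P_0$-mean. Call the result $\ell_{ek}$. By Cauchy–Schwarz, $\mathbb E_0|1+\ell_{ek}-f_{ek}|=O(p^{-A/2})$. At a cost of $o(1)$ in total variation, we now let $\mathbb P_e$ have density $\prod_k(1+\ell_{ek})$.

Regard $\ell_e$ and $D_e$ as vectors indexed by $k$. Put $\delta=2\max_k\delta_k$ and $v=4\sum_k\delta_k^2$. By (A1),

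$$
|\ell_{ek}|\le\delta,\qquad|\ell_e|^2\le v\le C\log^3p,\qquad\delta v\to0. \tag{14}
$$

Also $\sum_k\delta_k^4\le C(m/n)\log^6p$. With Lemma 6(a), this shows that typically, for all $e$,

$$
|\ell_e-\theta D_e|=o(\log^{-3/2}p),\qquad|\ell_e|^2\le(1+o(1))n\theta^2. \tag{15}
$$

Choose $L$ attaining the supremum in (1) up to a factor $1-o(1)$. Suppose first that $L\le p$, so that $\nu(L)=n$ by (A2). Apply (13) with $W=\prod_k(1+\ell_{ek})$ and $\Omega=p^2/(s\log^2p)$. Independence and (15) give $\mathbb E_0[W\log W]\le(\frac12+o(1))n\theta^2$, and (12) follows.

Assume from now on that $L>p$. By (2), $\log(p^2/L)\ge c\log p$. Fix $0<\gamma<c/2$, and set

$$
u=\lceil Lp^{\gamma-1}\rceil,\qquad\Omega=(p-1)/(4u).
$$

Then $p^\gamma\le u=o(p)$. Since $s\le L$, the last term of (13) has average $o(1)$.

Let $\mathcal F_t$ be generated by the public coins and the first $t$ bits. Given the public coins, the probability of a board factorizes over the machines; see Braverman et al. (2016, Section 2.2). Hence the machines' data are independent given $\mathcal F_t$, and each bit changes only its writer's conditional law. Put

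$$
Z_{ek}(t)=\mathbb E_0[\ell_{ek}\mid\mathcal F_t],\qquad\tilde Z_{ek}=\frac{Z_{ek}}{1+Z_{ek}},\qquad W_e(t)=\prod_k(1+Z_{ek}(t)).
$$

Then $W_e(t)$ is the density of $\mathbb P_e$ on $\mathcal F_t$. The following are also bounded $\mathbb P_0$-martingales, because each is the conditional expectation of a product over machines:

$$
W_e\tilde Z_{ek}\quad(\text{mean }0),\qquad\prod_k(1+Z_{ek}+Z_{e'k})\quad(\text{mean }1). \tag{16}
$$

Let $\tau_e$ be the first time that $W_e\ge\Omega$, or the final time if there is none. Write $\bar W_e=W_e(\tau_e)$ and $\bar Z_e=Z_e(\tau_e)$. Only one factor of $W_e$ changes at each step, so $\bar W_e\le2\Omega$. Define

$$
w_{ab}=\frac{\bar W_{ab}}{p-1}\le\frac1{2u},\qquad w_{aa}=0,\qquad V_a=\sum_bw_{ab}.
$$

**Step 3: the row sums are close to one.** We show that, uniformly in $a$,

$$
\mathbb E_0(V_a-1)^2\to0. \tag{17}
$$

Optional stopping gives $\mathbb E_0V_a=1$. Let $e,e'$ be pairs containing $a$, possibly equal, and let $\tau=\tau_e\wedge\tau_{e'}$. For $|x_k|\le1/2$,

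$$
\prod_k(1-x_k)\ge\exp\Big(-\sum_kx_k-\sum_kx_k^2\Big)\ge1-\sum_kx_k-\sum_kx_k^2.
$$

Together with (14), this gives

$$
\prod_k(1+Z_{ek}+Z_{e'k})=W_eW_{e'}\prod_k(1-\tilde Z_{ek}\tilde Z_{e'k})\ge(1-o(1))W_eW_{e'}-\langle W_e\tilde Z_e,W_{e'}\tilde Z_{e'}\rangle .
$$

Take expectations at time $\tau$. Any two bounded martingales satisfy

$$
\mathbb E_0[N(\tau)N'(\tau)]=\mathbb E_0[N(\tau_e)N'(\tau_{e'})],
$$

because at least one of the two increments after $\tau$ is zero. Apply this to $W_e,W_{e'}$ and to $W_e\tilde Z_{ek},W_{e'}\tilde Z_{e'k}$. Replacing $\tilde Z$ by $Z$ changes an inner product by $O(\delta v)=o(1)$. Therefore

$$
(1-o(1))\,\mathbb E_0[\bar W_e\bar W_{e'}]\le1+\mathbb E_0\big[\bar W_e\bar W_{e'}|\langle\bar Z_e,\bar Z_{e'}\rangle|\big]. \tag{18}
$$

On $\{\tau_e\le\tau_{e'}\}$, the variables $\bar W_e$, $\bar W_{e'}$ and $\bar Z_e$ are known at time $\tau_{e'}$. On that event, Jensen's inequality lets us replace $\bar Z_{e'}$ by $\ell_{e'}$ in the last term. The other event is symmetric. Averaging (18) over $e$ and $e'$ gives

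$$
(1-o(1))\,\mathbb E_0V_a^2\le1+2\,\mathbb E_0\sum_bw_{ab}\sum_{b'}w_{ab'}|\langle\bar Z_{ab},\ell_{ab'}\rangle|.
$$

The vector $w_{a\cdot}/(V_a\vee1)$ is dominated by a probability vector that vanishes at $a$ and has entries at most $1/u$. Also $|\bar Z_{ab}|\le C\log^{3/2}p$. By Lemma 6(c) and (15), the inner sum is typically at most $o(1)(V_a\vee1)$. The right side is thus at most $1+o(1)(\mathbb E_0V_a^2+1)$, which proves (17).

**Step 4: the information gained before stopping.** We have $\log(1+z)-z/(1+z)=z^2/2+O(|z|^3)$. By the first martingale in (16) and Jensen's inequality,

$$
\mathbb E_0[\bar W_e\log\bar W_e]\le(\tfrac12+o(1))\mathbb E_0[\bar W_e|\bar Z_e|^2]\le(\tfrac12+o(1))\mathbb E_0[\bar W_e|Z_e^\infty|^2], \tag{19}
$$

where $Z_e^\infty=\mathbb E_0[\ell_e\mid\mathcal F]$. Define

$$
P'_{ab}=\frac{(1-2u/p)\,w_{ab}}{(V_a\vee1)(V_b\vee1)},\qquad h_a=1-\sum_bP'_{ab},\qquad P=P'+\frac{hh^\top}{\sum_ah_a}.
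$$

Since $2u/p\le h_a\le1$, the matrix $P$ is $u$-spread. By (17),

$$
\mathbb E_0\sum_{a,b}(w_{ab}-P_{ab})_+\le2u+2\sum_a\mathbb E_0(V_a-1)_+=o(p).
$$

By Jensen's inequality and the second bound in (15), replacing $w$ by $P$ in the following average costs $o(\log p)$. By the first bound in (15), so does replacing $\ell_e$ by $\theta D_e$. Hence

$$
\operatorname{av}_e\mathbb E_0[\bar W_e|Z_e^\infty|^2]=\frac1p\,\mathbb E_0\sum_{a\ne b}w_{ab}|Z^\infty_{ab}|^2\le\theta^2\,\mathcal I(\{1,\dots,K\})+o(\log p). \tag{20}
$$

Split the machines into three groups.

- If $B_k\ge L$, use Lemma 3(i).
- If $B_k<L$ and $n_k\le up^{-\gamma/2}$, use Lemma 3(iii).
- For the rest, $B_k/p\le up^{-\gamma}$ and $u<n_kp^{\gamma/2}$. By Lemma 3(ii), they contribute at most $Cn(p^{-\gamma}+p^{-\gamma/2}\log p)+o(n)=o(n)$.

Thus $\mathcal I(\{1,\dots,K\})\le\nu(L)+o(n)$. On $\{\bar W_e<\Omega\}$, the time $\tau_e$ is the final time, so (13) applies with $W=\bar W_e$. With (19) and (20), it gives

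$$
\operatorname{av}_e\mathbb P_e(\mathcal E_e)\le\frac{\theta^2\nu(L)+o(\log p)}{2\log(p^2/L)-2\gamma\log p-O(1)}+o(1)\le\kappa^2+C\gamma+o(1).
$$

Since $\gamma$ is arbitrarily small, (12) follows. ∎

### B.5 Proof of Proposition 5

Let $\theta^2=2\kappa^2\log(p^2/s)/\sum_kn_kg(R_k)$. By (A2) and $m\le p^{1-c}$, we still have $n\theta^2\asymp\log p$. Use the reduction and the bounded likelihood ratios of Appendix B.4.

Given the public coins, the factors of $W=\prod_k(1+Z^\infty_{ek})$ are now independent with mean one. Hence

$$
\mathbb E_0[W\log W]\le(\tfrac12+o(1))\mathbb E_0|Z_e^\infty|^2.
$$

Lemma 3(iii), with $u=p$, $P_{ab}=1/p$ and small $\gamma$, applies to all machines. With (15), it bounds the average of the right side by $(\kappa^2+o(1))\log(p^2/s)$. Now (13) with $\Omega=p^2/(s\log^2p)$ gives (12). ∎

## Appendix C. Two technical lemmas and their proofs

We use two standard bounds for an $N\times u$ standard Gaussian matrix $\mathbf G$ and a fixed vector $\sigma$. The first is Theorem II.13 of Davidson and Szarek (2001). The second is Chevet's inequality (Gordon, 1985) combined with Gaussian concentration. Each holds with probability at least $1-2\exp(-t^2/2)$:

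$$
\sup_{|x|=1}\big||\mathbf G^\top x|-\sqrt u\big|\le\sqrt N+t,\qquad
\|\operatorname{diag}(\sigma)\mathbf G\|\le|\sigma|+\|\sigma\|_\infty(\sqrt u+t). \tag{21}
$$

**Lemma 6** In the setting of Lemma 3, the following hold on a typical event, for all machines $k$, all nodes $a\ne b$ and all probability vectors $w\in[0,1/u]^p$.

(a) $|X_{ka}|^2\le Cn_k\log p$ and $|D_{ab,k}|\le C\sqrt{n_k}\log p$. For a given set $\mathcal K$, also $\sum_{\mathcal K}D_{ab,k}^2\le\sum_{\mathcal K}n_k+o(n)$.

(b) The matrices $\Xi_k(w)=\sum_bw_bX_{kb}X_{kb}^\top-I$ satisfy

$$
\|\Xi_k(w)\|\le C(n_k/u+\log p),\qquad\sum_{k:\,n_k\le up^{-\gamma/2}}n_k\|\Xi_k(w)\|^2=o(n).
$$

(c) If $w_a=0$, then $\sup_{|z|=1}\sum_bw_b|\langle z,\theta D_{ab}\rangle|=o(\log^{-3/2}p)$, where $D_{ab}=(D_{ab,k})_k$.

**Proof** (a) The first two bounds follow from Bernstein's inequality and (5). Next, $\mathbb ED_{ab,k}^2=(1+o(1))n_k$, because $m\theta^2\to0$. Apply Hoeffding's inequality to the independent variables $\min(D_{ab,k}^2,\,C^2n_k\log^2p)$. The typical deviation of their sum is $O(\sqrt{nm\log^5p})=o(n)$.

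The quantities in (b) and (c) are convex in $w$. It therefore suffices to consider the extreme points, which are the uniform distributions on sets $H$ of size $u$. There are at most $p^u$ such sets.

(b) The columns of $\mathbf X_k$ in $H$ form a matrix $\mathbf G_k\Sigma_{HH}^{1/2}$, where the $\mathbf G_k$ are independent and standard Gaussian. Put

$$
\xi_k=\Big(\sup_{|x|=1}\big||\mathbf G_k^\top x|-\sqrt u\big|-\sqrt{n_k}-\sqrt{2\log(2n)}\Big)_+ .
$$

By (21), $\mathbb P(\xi_k>t)\le n^{-1}\exp(-t^2/2)$, so $\mathbb E\exp(\xi_k^2/4)\le1+1/n$. Markov's inequality and a union bound show that typically $\sum_k\xi_k^2\le Cu\log p$ for every $H$.

Let $\zeta_k=(\sqrt{n_k}+\sqrt{2\log(2n)}+\xi_k)/\sqrt u$. By (5),

$$
\|\Xi_k(w)\|\le o(1)+C(\zeta_k+\zeta_k^2).
$$

This gives the first bound. It also bounds the sum in (b) by $o(n)+Cm\log^2p=o(n)$.

(c) Regress the other variables on variable $a$, writing $X_{kb}=\beta_bX_{ka}+X'_{kb}$. Here $|\beta_b|\le C\theta$, and the residual covariance has norm at most two. By (a), the first term contributes to $\theta D_{ab}$ a vector of squared norm at most $C(m/n)\log^4p$.

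Given the columns $X_{ka}$, the residual contributions for $b\in H$ form the matrix $\operatorname{diag}(\theta|X_{ka}|)\mathbf G$, multiplied on the right by a matrix of bounded norm. Apply (21) with $t=C\sqrt{u\log p}$ and take a union bound over $a$ and $H$. The squared operator norm of this matrix, divided by $u$, is typically at most

$$
C\theta^2\Big(\frac{n\log p}u+m\log^2p\Big).
$$

Both bounds are $o(\log^{-3}p)$, and Cauchy–Schwarz gives (c). ∎

**Lemma 7** Let $r_0\le r<1$ and $\bar r=1-r$. Put $\alpha=r^2+2r\bar r\log\bar r$ and $\phi(y)=ry-\bar r\log(1+y/\bar r)$. Then

$$
\phi(y)\le\alpha-(2r-1)\bar r\log(1-y),\qquad0\le y<1 .
$$

**Proof** Let $f(y)=\phi(y)+(2r-1)\bar r\log(1-y)$. Its derivative

$$
f'(y)=r-\frac{\bar r}{\bar r+y}-\frac{(2r-1)\bar r}{1-y}
$$

is concave and vanishes at $y=r$. Moreover $f''(r)=\bar r-(2r-1)/\bar r<0$, since $r>2-\sqrt2$. Hence $\{f'\ge0\}$ is an interval with right endpoint $r$, and $f$ attains its maximum at $0$ or at $r$.

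We have $f(0)=0$ and $f(r)=\alpha$. Finally $\alpha\ge0$, because $r+2(1-r)\log(1-r)$ is convex and vanishes at $0$ and $r_0$. ∎
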